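# Blame the ELBO: In High Dimensions, an Optimal Nonlinear VAE Keeps Exactly One Latent Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear Variational Autoencoder (VAE), posterior collapse is inherited from the marginal likelihood and recedes as the observation noise decreases. We show that both conclusions fail at the global optimum of a nonlinear VAE. We consider the standard Gaussian VAE with unrestricted encoder and decoder, on data whose points are well separated relative to the noise. We prove that every global maximum of the ELBO has exactly one active latent dimension. In every other dimension the variational distribution equals the prior for every data point. The result is uniform in the latent dimension, the data dimension and the sample size. It covers every finite data set at small noise, and exponentially many high-dimensional Gaussian samples at any fixed noise. The marginal likelihood does not require this collapse. It is caused by the variational gap, which charges $\frac12\log\log\Delta$ nats for each sharply resolved dimension, where $\Delta$ is the separation in units of the noise.

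## 1 Introduction

A Variational Autoencoder (Kingma and Welling, 2014; Rezende et al., 2014) fits a latent variable model by maximizing the Evidence Lower Bound (ELBO) in place of the marginal likelihood. Trained VAEs often leave many latent dimensions unused, which is known as *posterior collapse* (Bowman et al., 2016). To choose a remedy, one needs to know whether the fault lies with the probabilistic model, with the bound, or with the optimizer.

Lucas et al. (2019) answered this question for linear VAEs. There the ELBO recovers probabilistic PCA and adds no local maxima. A principal component is lost when the observation noise exceeds its variance, so lowering the noise restores it. They asked how far this picture extends to nonlinear models, and gave experimental evidence that part of it does.

We answer their question at the global optimum, for well-separated data. This regime is typical in high dimensions, where distances between samples grow like the square root of the dimension. Collapse turns out to be as severe as it can be without being total. However many latent dimensions are available, and however many factors generated the data, the ELBO keeps one.

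The reason is geometric. To reconstruct separated points, the encoder must give each one its own region of latent space. A Gaussian needs a wide margin around its bulk to keep its tails out of neighboring regions. This margin wastes prior mass, and the waste multiplies across the dimensions in which the Gaussian is narrow. Parallel slabs waste the least. The main work is to turn this approximate accounting into an exact statement about every point and every coordinate.

Our contributions are as follows.

- We prove that every global maximum of the ELBO on separated data has exactly one active dimension, with constants that do not depend on the size of the problem (Theorem 1). The sample size may be exponential in the squared separation, and this order cannot be improved.
- We attribute the collapse to the ELBO. The likelihood is essentially indifferent to how latent space is divided (Lemma 1), whereas the ELBO pays a fixed price for each sharply resolved dimension (Theorem 2).

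## 2 Preliminaries

**Gaussian VAEs.** The data are distinct points $x_1,\dots,x_N\in\mathbb R^n$, with $N\ge2$. The prior is $p=\mathcal N(0,I_k)$ and the observation model is $\mathcal N(f(z),\sigma^2I)$. The encoder assigns to $x_i$ a Gaussian $q_i$ with diagonal covariance. The ELBO is

$$
\mathcal L=-\frac n2\log(2\pi\sigma^2)-\frac1N\sum_{i=1}^N\left[\mathrm{KL}(q_i\|p)+\mathbb E_{q_i}\frac{\|x_i-f(z)\|^2}{2\sigma^2}\right].
$$

We maximize over all encoder means and variances and all measurable decoders $f$. The $\beta$-VAE has the same maximizers, with $\beta\sigma^2$ in place of $\sigma^2$.

**Posterior collapse.** A latent dimension is *collapsed* if its marginal under every $q_i$ is exactly $\mathcal N(0,1)$, and *active* otherwise. This is the strictest form of the $(\epsilon,\delta)$-collapse of Lucas et al. (2019). At the optimum of a linear VAE, the number of active dimensions is $\min(k,\#\{j:\lambda_j>\sigma^2\})$, where the $\lambda_j$ are the eigenvalues of the data covariance.

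**Separated data.** Let $\alpha\in(0,1/16]$ be a small absolute constant, fixed in Appendix C. The data are *$\Delta$-separated* if

$$
\Delta\sigma\le\|x_i-x_l\|\le\Delta^{1+\alpha}\sigma\qquad\text{for all }i\ne l,
$$

and at least one of the following holds:

- **(a)** $N\le e^{\alpha\Delta^2}$, and each point is at distance at least $\Delta\sigma$ from the convex hull of the others;
- **(b)** $N\le\Delta^\alpha$.

Section 5 shows that (a) describes high-dimensional samples and that (b) covers every fixed data set at small noise.

## 3 Related Work

The analysis of Lucas et al. (2019) has been extended to other linear models, for example by Wang and Ziyin (2022). For nonlinear decoders, Dai et al. (2020) construct collapsed local optima, Wang et al. (2021) relate collapse to non-identifiability, and Li et al. (2025) study the local stability of total collapse. Our result concerns partial collapse at the global optimum. That variational bounds can prune components of a model is an older observation (Turner and Sahani, 2011).

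Rezende and Viola (2018) study unrestricted decoders together with unrestricted, non-Gaussian encoders. They show that such a VAE divides latent space into cells of equal prior mass, one per data point. The shape of the cells is left undetermined. We show that Gaussian encoders force slabs.

Dai et al. (2017) show that one latent dimension and a flexible decoder *suffice* to memorize a data set. Dai and Wipf (2019) and Zheng et al. (2022) show that, as $\sigma\to0$, the ELBO favors using few low-variance dimensions on manifold data. Those arguments are asymptotic and rely on regularity of the decoder. We prove that a single active dimension is *necessary* for optimality, with exact collapse of all the others at positive noise.

The closest work is Kalinin (2026), who treats the same objective as a packing problem. For two equally frequent points, he solves the model and finds that extra coordinates remain at the prior. For more points he studies layouts through pair approximations and numerical optimization, and notes that anisotropic posteriors favor stacked arrangements. We know of no earlier theorem that determines the active dimensions of the unrestricted Gaussian VAE on separated data with general $N$.

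Our volume estimate follows the sphere-packing idea of Shannon (1959), in the hypothesis-testing form of Polyanskiy et al. (2010).

## 4 Analysis of the nonlinear VAE

We first describe what the marginal likelihood asks of a decoder, and then what the ELBO adds. Write

$$
\ell_0=-\tfrac n2\log(2\pi\sigma^2)-\log N .
$$

### 4.1 The marginal likelihood revisited

The following is a quantitative form of the observation of Rezende and Viola (2018).

**Lemma 1.** *On $\Delta$-separated data, no decoder has average log marginal likelihood above $\ell_0+e^{-\Delta^2/16}$. For any partition of $\mathbb R^k$ into $N$ cells of equal prior mass, the decoder that maps cell $i$ to $x_i$ achieves at least $\ell_0$.*

*Proof.* Any $y\in\mathbb R^n$ is at distance less than $\Delta\sigma/2$ from at most one data point. Hence

$$
\sum_ie^{-\|x_i-y\|^2/2\sigma^2}\le1+Ne^{-\Delta^2/8}\le1+e^{-\Delta^2/16}.
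$$

Put $y=f(z)$, average over $z\sim p$, and apply Jensen's inequality to the average over $i$. For the second claim, keep only the contribution of cell $i$ to the likelihood of $x_i$. ∎

Slabs, grids and orthants are therefore equally good for the likelihood, up to an exponentially small error.

### 4.2 The ELBO keeps one dimension

**Theorem 1.** *There is an absolute constant $\Delta_0$ with the following property. For all $n$ and $k$, and all $\Delta$-separated data with $\Delta\ge\Delta_0$, the ELBO attains its maximum, and every global maximizer has exactly one active latent dimension. Moreover,*

$$
\max\mathcal L=\ell_0-\tfrac12\log\log\Delta+O(1),
$$

*where the $O(1)$ term is bounded by an absolute constant.*

*Proof sketch; the full proof is in Appendix C.* Confusing two data points costs about $\Delta^2$. Each posterior must therefore control a region extending about $\sqrt{\log\Delta}$ standard deviations from its mean. Comparing the prior mass of this region with the KL term shows that most posteriors are slabs: narrow in one coordinate, and within bounded KL of the prior in the rest. Slabs along different axes intersect, so most of them share an axis. Call these points good.

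Let $b$ be the number of other points, and let $\kappa$ be the total KL that good points spend outside the common axis. We build a competing encoder that uses the common axis alone. It resets the other coordinates of the good points to the prior, and places the remaining points in new slabs. This improves $N\mathcal L$ by at least $b+\kappa/4$, with no additive error term. At a global maximum, $b=\kappa=0$. ∎

The next result prices the additional dimensions. Its upper bound applies to every encoder and decoder, including neural networks at any stage of training.

**Theorem 2.** *Assume the hypotheses of Theorem 1 and let $1\le d\le k$. Consider the VAEs in which every $q_i$ has at least $d$ coordinates of variance at most $1/\log\Delta$. The supremum of their ELBO is within $C_d$ of*

$$
\ell_0-\tfrac d2\log\log\Delta,
$$

*where $C_d$ depends only on $d$.*

The proof is in Appendix B. By Lemma 1, the term $\frac d2\log\log\Delta$ is absent from the likelihood. It belongs entirely to the variational bound.

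## 5 Consequences for deep Gaussian VAEs

**High-dimensional data.** The noise does not have to be small.

**Corollary 1.** *Let $x_1,\dots,x_N$ be independent samples from $\mathcal N(0,S)$, where $S$ has trace $\tau$ and largest eigenvalue $\lambda_1$. There are absolute constants $c,C>0$ such that, if*

$$
\tau\ge C\max(\sigma^2,\lambda_1)\log N,
$$

*then with probability at least $1-e^{-c\tau/\lambda_1}$ every global maximizer of the ELBO has exactly one active dimension.*

*Proof.* By Bernstein's inequality and a union bound, with this probability $|\|x_i\|^2-\tau|\le\tau/10$ and $|\langle x_i,x_l\rangle|\le\tau/10$ for all $i\ne l$. Projecting onto $x_i$ shows that its distance from the convex hull of the other points is at least $\sqrt\tau/2$. The diameter is at most $2\sqrt\tau$. For large $C$, the data satisfy (a) with $\Delta=\sqrt\tau/(2\sigma)\ge\Delta_0$. ∎

For $S=I_n$ and any fixed $\sigma$, this allows $N$ to be exponential in $n$.

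**Small or learned noise.**

**Corollary 2.** *For every data set of $N\ge2$ distinct points there is a $\sigma_0>0$ such that, for all $\sigma\le\sigma_0$, every global maximizer has exactly one active dimension. The same holds if $\sigma$ is learned subject to a sufficiently small floor $\sigma\ge\sigma_{\min}$.*

*Proof.* For small $\sigma$, the data satisfy (b) with $\Delta=\min_{i\ne l}\|x_i-x_l\|/\sigma$. By Theorem 1, the optimal ELBO at $\sigma_{\min}$ tends to infinity as $\sigma_{\min}\to0$. For $\sigma>\sigma_0$ the ELBO is at most $-\frac n2\log(2\pi\sigma_0^2)$. So when the floor is small, every joint maximizer has $\sigma\le\sigma_0$. ∎

**Independent factors.** The effect persists when the data are an entire population. Take all $2^n$ points of $\{\pm1\}^n$, and let $k=n$. Each vertex is at distance at least $2/\sqrt n$ from the hull of the others, and the diameter is $2\sqrt n$. Theorem 1 therefore applies once $\sigma\le cn^{-C}$, for absolute constants $c,C$. The linear VAE keeps all $n$ dimensions. The true generator $f(z)=\operatorname{sign}(z)$ also uses all $n$, and is essentially optimal for the likelihood by Lemma 1. The optimal nonlinear VAE keeps one.

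**Neural networks.** With the decoder optimized, the ELBO is a continuous function of finitely many means and log-variances, with compact superlevel sets (Appendix B). Hence, along any sequence of networks whose ELBO approaches the maximum in Theorem 1, the KL outside a single dimension tends to zero.

**The bound on $N$ has the right order.** Let the $x_i$ be $\Delta\sigma$ times the standard basis vectors of $\mathbb R^N$, with $\log N>2\Delta^2\ge4$. For large $\Delta$, only the bound on $N$ in (a) fails. We claim that the optimum then has no active dimension.

Let $u$ be the uniform vector and $\pi$ any probability vector. Then

$$
\mathrm{KL}(\pi\|u)=\sum_i\Big(\pi_i\log(N\pi_i)-\pi_i+\frac1N\Big)\ge\frac{\log N}4\|\pi-u\|^2 .
$$

Indeed, the $i$th term is at least $\frac{\sqrt N}2(\pi_i-1/N)^2$ if $\pi_i\le N^{-1/2}$, and at least $\pi_i(\frac12\log N-1)$ otherwise.

Now take $\pi_i=q_i(z)/\sum_lq_l(z)$ with $z\sim\frac1N\sum_lq_l$. Relative to total collapse, reconstruction gains at most $\frac{\Delta^2}2\mathbb E\|\pi-u\|^2$. The KL term is at least $\mathbb E\,\mathrm{KL}(\pi\|u)$. The gain is thus at most $2\Delta^2/\log N<1$ times the KL term, which proves the claim.

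## 6 Discussion

On separated data, posterior collapse in a nonlinear Gaussian VAE is a property of the objective. Any solution with two or more active dimensions is suboptimal, so neither better optimization nor smaller noise can be a general cure. When a trained VAE retains a rich representation of such data, it does so through limits on its capacity or its optimization.

The theorem concerns global maxima with unrestricted capacity, and does not predict where gradient descent stops. The constant $\Delta_0$ produced by the proof is very large, and we have not tried to estimate it. Finding the true threshold, and treating Bernoulli observations, are natural next questions.

## A The volume of a Gaussian posterior

The letters $c,C$ denote positive absolute constants that may change from line to line. Subscripts mark any dependence. We use one symbol for a density and its measure, and write $\varphi$ for the standard normal on $\mathbb R$.

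**Lemma 2.** *Let $T\ge1$. For every interval $H$ with $\varphi(H)>0$ there is a Gaussian $g$, of variance at most $1/(16T)$, such that*

$$
g(H^c)\le e^{-2T},\qquad \mathrm{KL}(g\|\varphi)\le\log\frac1{\varphi(H)}+\frac12\log T+C .
$$

*Proof.* By symmetry, assume that $H\cap[0,\infty)$ carries at least half the mass of $H$. Let its endpoints be $y_0<y_1\le\infty$, and put $\ell=\min(y_1-y_0,1/(1+y_0))$. The bound $\varphi([y_0,\infty))\le C\varphi(y_0)/(1+y_0)$ gives $\varphi(H)\le C\ell\varphi(y_0)$.

Take mean $m=y_0+\ell/2$ and standard deviation $s=\ell/(4\sqrt T)$. Then $H$ contains all points within $2\sqrt T$ standard deviations of $m$, apart from possibly the two endpoints. The KL is at most $m^2/2-\log s\le y_0^2/2+1-\log s$. ∎

In the rest of this appendix, $q=\bigotimes_a\mathcal N(m_a,s_a^2)$ and $D=\mathrm{KL}(q\|p)=\sum_aD_a$, where $D_a=\frac12(m_a^2+s_a^2-1)-\log s_a$.

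**Lemma 3.** *For $u>0$, $\;p(q\le e^{-u}p)\le C(e^{4D}-1)/u^2$.*

*Proof.* Under $p$, the variable $\log(p/q)$ is a sum of independent terms. Their means are nonnegative and equal $\log s_a+(1+m_a^2)/(2s_a^2)-\frac12$. Their variances are $\frac12(s_a^{-2}-1)^2+m_a^2s_a^{-4}$.

These are at most $C(e^{2D_a}-1)$ and $C(e^{4D_a}-1)$ respectively. For $D_a\ge1$, use $(1+m_a^2)/s_a^2\le e^{2D_a+1}$ and $\log s_a\le D_a+1$. On the compact set $D_a\le1$, both are at most $C(m_a^2+(s_a-1)^2)\le CD_a$.

Since $e^x-1$ is superadditive for $x\ge0$, we get $\mathbb E_p\log^2(p/q)\le C(e^{4D}-1)$. Apply Markov's inequality. ∎

For $t\ge0$, define

$$
v(q,t)=\int\min(p,e^{t-D}q),\qquad Z(q,t)=e^Dv(q,t)=\mathbb E_q\min(e^Y,e^t),\qquad Y=D-\log\frac qp .
$$

One can read $v$ as the prior mass that $q$ occupies, including its tails down to level $e^{-t}$. The function $Z$ is nondecreasing in $t$, and by independence

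$$
Z(q'\otimes q'',t'+t'')\ge Z(q',t')\,Z(q'',t''). \tag{1}
$$

**Lemma 4.** *Write $v=v(q,t)$ and $Z=Z(q,t)$.*

1. *$Z(q,0)\ge c$.*
2. *For $t\ge C$, we have $Z\ge c\min(e^D,\sqrt t)$ and $e^D\ge c\sqrt t\,(1-v)^{1/4}$. Hence $Z\ge c\sqrt t\,(1-v)^{1/4}$.*
3. *Suppose that $v\le1-1/M$, that $Z\le M\sqrt t$, and that $t$ is large in terms of $M$. Then some coordinate $a$ satisfies $D-D_a\le C_M$ and $(1+|m_a|)s_a\sqrt t\le C_M$.*

*Proof.* Under $q$, $Y$ is a mean-zero polynomial of degree at most two in Gaussian variables. Hypercontractivity gives $\mathbb EY^4\le81(\mathbb EY^2)^2$ (Janson, 1997, Chapter 5). If $Y\not\equiv0$, Hölder's inequality then gives

$$
q(Y\ge0)\ge\frac{(\mathbb E|Y|)^2}{4\,\mathbb EY^2}\ge\frac{(\mathbb EY^2)^2}{4\,\mathbb EY^4}\ge c .
$$

This proves part 1.

If $D\le t/2$, Lemma 3 gives

$$
1-v\le p(q\le e^{-t/2}p)\le Ce^{4D}/t^2. \tag{2}
$$

The outer inequality is trivial when $D>t/2$. This proves the bound on $e^D$ in part 2. To bound $Z$, we distinguish three cases.

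*Case A: every $D_a\le\frac13\log t$.* Group the coordinates greedily into consecutive blocks of KL at most $\frac13\log t$. Any two consecutive blocks have total KL above $\frac13\log t$. By (2), each block has $v(\cdot,t/4)\ge\frac12$. Apply (1) to the first four blocks, or to all blocks if there are fewer, and use part 1 for the remaining coordinates. This gives

$$
Z\ge c\min(e^D,t^{2/3}). \tag{3}
$$

Otherwise, fix $a$ with $D_a>\frac13\log t$. Write $g=\mathcal N(m,s^2)$ for that marginal, $\kappa=D-D_a$, and $\rho=\sqrt{t/8}$. Substituting $z_a=m\mp su$, with the sign that moves towards the origin, gives

$$
Z(g,t/2)\ge c\int_0^{2\rho}\min\left(e^{s^2/2+|m|su-s^2u^2/2},\,e^{t/4}\right)du .
$$

*Case B: $s\rho\le\max(1,|m|)$.* On $[\rho/2,\rho]$ the first exponent is at least $|m|s\rho/4-\frac12$. So $Z(g,t/2)\ge c\min(\sqrt t\,e^{|m|s\rho/4},t)$.

*Case C: $s\rho>\max(1,|m|)$.* On $[|m|/s,(|m|+1)/s]\subset[0,2\rho]$ the first exponent is at least $D_a+\log s$. On $[0,\frac12]$ it is at least $3s^2/8$. Use the first interval if $s\le t$ and the second otherwise. This gives $Z(g,t/2)\ge c\min(e^{D_a},t)$.

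Together with part 1, the three cases show that every product Gaussian has $Z\ge c\min(e^D,t^{1/3})$. Apply this bound, with parameter $t/2$, to the coordinates other than $a$, and use (1). In Case C we obtain (3) again. In Case B we obtain

$$
Z\ge c\min\left(\sqrt t\,e^{\kappa+|m|s\rho/4},\,t^{2/3}\right). \tag{4}
$$

Part 2 follows.

For part 3, first consider Case B. Inequality (4) bounds $\kappa$ and $|m|s\rho$ by $C_M$. The inequality $(s\rho)^2\le\max(s\rho,|m|s\rho)$ then bounds $s\rho$.

In the other cases, (3) gives $e^D\le C_M\sqrt t$, and (2) gives $p(q\le e^{-t/2}p)\ge1/M$. Case A is impossible. There would be at most three blocks, and a union bound with Lemma 3 would make this probability $O(t^{-2/3})$.

In Case C we have $\kappa\le\frac13\log t$, so the same union bound gives $\varphi(g\le e^{-t/4}\varphi)\ge1/(2M)$. Lemma 3 now yields $e^{D_a}\ge c_M\sqrt t$, and thus $\kappa\le C_M$. Finally, $\log s\le D+1\le t/8$. So the event $g\le e^{-t/4}\varphi$ implies $|z_a-m|\ge s\sqrt t/2$. As $|m|<s\rho$, it implies $|z_a|\ge s\sqrt t/7$. This bounds $s\sqrt t$, and hence $|m|$, by $C_M$. ∎

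## B Packing the posteriors

### B.1 The reduced objective

Assume that the data are $\Delta$-separated and that $\Delta$ is large. Put

$$
K=\Delta^2,\qquad T=\log K,\qquad\mu=\log N+\tfrac12\log T,\qquad c_{il}=\frac{\|x_i-x_l\|^2}{2\sigma^2}.
$$

From now on $D_i=\mathrm{KL}(q_i\|p)$ is indexed by data points. For a given encoder, the optimal decoder is $f=\sum_i\pi_ix_i$, where $\pi_i=q_i/\sum_lq_l$. Maximizing the ELBO is therefore equivalent to minimizing $J(q)=\sum_iD_i+R(q)$, where

$$
R(q)=\int\min_{x\in\mathbb R^n}\sum_iq_i(z)\frac{\|x_i-x\|^2}{2\sigma^2}\,dz=\sum_{i<l}c_{il}\int\frac{q_iq_l}{\sum_jq_j}.
$$

We use the same notation for subfamilies $q_G=(q_i)_{i\in G}$ and for one-dimensional encoders. The integrand of $R$ is nondecreasing in each $q_i(z)$. In particular, it is at least $\frac12c_{il}\min(q_i,q_l)$ for every pair.

Every decoder below takes values in the convex hull of the data, so its reconstruction loss never exceeds $K^{1+\alpha}$. It follows that $R$ is continuous in total variation. The sum $\sum_iD_i$ has compact sublevel sets, so $J$ attains its minimum.

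Apply Lemma 2 to $N$ intervals of prior mass $1/N$ in one coordinate, and leave the other coordinates at the prior. Decoding the $i$th interval to $x_i$ gives

$$
\min J\le N(\mu+C). \tag{5}
$$

For the optimal decoder, let $e_j=\mathbb E_{q_j}\|x_j-f\|^2/(2\sigma^2)$ and $F_j=D_j+e_j-\mu$. Then $J(q)=\sum_j(\mu+F_j)$, and for every subset $G$,

$$
J(q)\ge J(q_G)+\sum_{j\notin G}(\mu+F_j). \tag{6}
$$

### B.2 Footprints

Consider any encoder with $J(q)\le N(\mu+T/100)$. Then

$$
\mathbb E_{q_j}(1-\pi_j)^2\le(2e_j+K^\alpha)/K. \tag{7}
$$

Under (a), this follows from $\|x_j-f\|\ge(1-\pi_j)\Delta\sigma$. Under (b), it follows from $\frac K4\sum_j\mathbb E_{q_j}(1-\pi_j)\le R(q)\le K^\alpha/4$.

Call $j$ *expensive* if $F_j>T/100$. Any other point is *light* if $e_j\le K^{1/8}$, and *heavy* otherwise. Define the *footprint* of $j$ to be the measure

$$
\nu_j=\begin{cases}\min(p,K^{1/16}e^{-D_j}q_j)&j\text{ light},\\ \min(p,e^{-D_j}q_j)&j\text{ heavy},\\ 0&j\text{ expensive}.\end{cases}
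$$

Let $v_j$ be its total mass, and let $w_j=Nv_j$. By Lemma 4(1), $v_j\ge ce^{-D_j}$ unless $j$ is expensive. This and the definitions give

$$
\begin{aligned}
F_j+\log w_j&=\log Z(q_j,T/16)-\tfrac12\log T+e_j&&(j\text{ light}),\\
F_j+\log w_j&\ge\tfrac12K^{1/8}&&(j\text{ heavy}).
\end{aligned}\tag{8}
$$

Define the pairwise disjoint *cells*

$$
A_j=\Big\{\pi_j>\tfrac12\Big\}\cap\Big\{\sum_{l\ne j}q_l\le NK^{-1/8}p\Big\}.
$$

**Lemma 5.** *For all $j$, $\nu_j(A_j^c)\le\omega v_j$, where $\omega=C\alpha$. If no point is heavy, one may take $\omega=K^{-1/10}$. Consequently $\sum_jv_j\le1+2\omega\le2$.*

*Proof.* For light $j$,

$$
A_j^c\subset\{1-\pi_j>K^{-1/4}\}\cup\{q_j>\tfrac12NK^{1/8}p\}.
$$

By (7), the first set has $q_j$-measure at most $3K^{-3/8}$, and hence $\nu_j$-measure at most $CK^{-5/16}v_j$. The second has $p$-measure at most $2K^{-1/8}/N$, whereas $v_j\ge cK^{-1/100}/(N\sqrt T)$. The total is at most $K^{-1/10}v_j$.

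For heavy $j$,

$$
A_j^c\subset\{\pi_j\le\tfrac12\}\cup\{q_j>NK^{-1/8}p\}.
$$

Here $e_j\le\mu+T/100\le2\alpha K$. By (7), the first set has $\nu_j$-measure at most $C\alpha v_j$. The second has $p$-measure at most $K^{1/8}/N$, whereas $v_j\ge c\exp(K^{1/8}-T)/N$.

The last claim holds for small $\alpha$, because $\nu_j\le p$ and the cells are disjoint. ∎

### B.3 Proof of Theorem 2

We must show that the infimum of $J/N$ over the given encoders is within $C_d$ of $\mu+\frac{d-1}2\log T$.

For the upper bound, start from the encoder in (5) and give $d-1$ further coordinates the law $\mathcal N(0,1/\log\Delta)$.

For the lower bound, we may assume $J\le N(\mu+T/100)$. A coordinate of variance at most $1/\log\Delta$ has KL at least $\frac12\log T-C$. Lemma 4 and (1) therefore give $Z(q_j,T/16)\ge c_dT^{d/2}$. By (8) and $\log w_j\le w_j$,

$$
F_j\ge\tfrac{d-1}2\log T-w_j-C_d
$$

for light points. The same bound holds for heavy points by (8), and for expensive points by definition. Sum over $j$ and use $\sum_jw_j\le2N$. ∎

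## C Proof of Theorem 1

Fix a minimizer $q$ of $J$. By (5), Appendix B.2 applies and $\sum_jF_j\le CN$.

We will choose absolute constants in the order

$$
M_0,\quad\Lambda,\quad M,\quad(\gamma,\delta),\quad\eta,\quad\alpha,\quad\Delta_0 .
$$

They satisfy $M\ge\max(M_0,\Lambda)$, $\Lambda\ge10$, $\eta\le\frac12$ and $\alpha\le\eta/4$. Each of $\gamma,\delta,\eta,\alpha$ is small in terms of its predecessors. The symbol $\asymp$ hides factors that depend only on $M$. The notation $o(1)$ refers to $\Delta\to\infty$, uniformly in $N,n,k$ and the data.

### C.1 Most posteriors are slabs

**Lemma 6.** *For every $j$, $v_j\le1-c$.*

*Proof.* Suppose that $v_1\ge0.9$, and put $\zeta=1-v_1+2\omega+1/T\le\frac12$. By Lemma 5, $\sum_{j\ne1}v_j\le\zeta$.

For a non-expensive $j\ne1$, Lemma 4(2) and (8) give $F_j\ge-\log w_j-C$. Hence

$$
F_j\ge\log(1/\zeta)-w_j/\zeta-C .
$$

This also holds for expensive points, since $\zeta\ge1/T$.

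We claim that $F_1\ge\frac12\log\zeta-CN$. If $N\ge\log T$, use $F_1\ge-\mu\ge-2N$. If $N<\log T$, no point is heavy, and we take $\omega=K^{-1/10}\le1/T$. Lemma 4(2) then gives

$$
D_1\ge\max\left(0,\ \tfrac12\log T+\tfrac14\log(1-v_1)-C\right)\ge\tfrac12\log(T\zeta)-C,
$$

and the claim follows.

Summing over all points gives $(N-\frac32)\log(1/\zeta)\le CN$, so $\zeta\ge c$. For small $\alpha$ and large $\Delta$, this implies $1-v_1\ge c/2$. ∎

By Lemmas 4(2) and 6, and by (8), every non-expensive point satisfies

$$
F_j\ge-\log w_j-C, \tag{9}
$$

and for light points $e_j$ may be added on the right. Thus $F_j+w_j\ge-C$ for all $j$. Summing gives $\min J\ge N(\mu-C)$. With (5), this proves the formula for the optimal value.

Call $j$ *$M$-regular*, or just *regular*, if $F_j+w_j\le M$. Since $\sum_j(F_j+w_j)\le CN$, we can fix $M_0$ so that at least $0.9N$ points are $M_0$-regular. Call those points *typical*.

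A regular point is light and satisfies $w_j-\log w_j+e_j\le M+C$. It follows that

$$
w_j\asymp1,\qquad e_j\le C_M,\qquad|D_j-\mu|\le C_M,\qquad Z(q_j,T/16)\le C_M\sqrt T .
$$

Lemma 4(3) therefore supplies a coordinate $a(j)$, which we call the *axis* of $j$. It is unique for large $\Delta$.

Write $q_j=g_j\otimes r_j$, where $g_j=\mathcal N(m_j,s_j^2)$ is the marginal on the axis. Let $p'$ be the prior on the other coordinates, and let $\kappa_j=\mathrm{KL}(r_j\|p')$. Then

$$
\kappa_j\le C_M,\qquad(1+|m_j|)s_j\sqrt T\le C_M,\qquad s_j\varphi(m_j)\asymp\frac1{N\sqrt T}. \tag{10}
$$

The last relation follows from $|\mathrm{KL}(g_j\|\varphi)-\mu|\le C_M$. Put $\xi_j(y)=(y-m_j)/s_j$. For $|\xi_j(y)|\le4\sqrt T$, (10) gives

$$
\varphi(y)\asymp\varphi(m_j),\qquad\frac{g_j(y)}{\varphi(y)}\asymp N\sqrt T\,e^{-\xi_j(y)^2/2}. \tag{11}
$$

Let $\rho_\pm=(1\pm\eta)\sqrt{2T}$. Define the *core*, the *inner band* and the *outer band* of $j$ by

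$$
I_j^0=\{|\xi_j|\le\sqrt T/4\},\qquad I_j^-=\{|\xi_j|\le\rho_-\},\qquad I_j^+=\{|\xi_j|\le\rho_+\}.
$$

The core, and each of the two components of $I_j^-\setminus I_j^0$, have prior mass $\asymp1/N$. Also $\varphi(I_j^+\setminus I_j^-)\le C_M\eta/N$. For typical points, all these estimates hold with $M_0$ in place of $M$.

### C.2 The slabs share an axis

For regular $j$, define the slab $S_j=\{z:|\xi_j(z_{a(j)})|\le(1-\eta/2)\sqrt{2T}\}$.

**Lemma 7.** *For regular $j$, $\;p(S_j\cap\{\pi_j\le\frac12\})=o(1/N)$.*

*Proof.* By (11), $g_j/\varphi\ge NK^{-1+3\eta/4}$ on $S_j$. By Lemma 3, the part of $S_j$ where $r_j\le K^{-\eta/4}p'$ has prior mass $o(1/N)$. On the rest, $q_j\ge NK^{-1+\eta/2}p$. Inequality (7) gives $q_j(\pi_j\le\frac12)\le8K^{\alpha-1}$. So the rest contributes at most $8K^{\alpha-\eta/2}/N$. ∎

The sets $\{\pi_j>\frac12\}$ are disjoint. By Lemma 7, a union of $N'$ slabs therefore has mass at least $c_MN'/N$, and the set covered by two or more slabs has mass $o(1)$.

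Split the axes into two groups, holding $N'$ and $N''$ regular points. The two corresponding unions of slabs are independent under $p$, so $N'N''=o(N^2)$. If no axis held $0.3N$ regular points, we could choose the split with $N',N''\ge0.3N$, which is impossible. Hence one axis holds at least $0.3N$ regular points, and all other axes together hold $o(N)$.

Relabel that axis as coordinate 1, and identify subsets of $\mathbb R$ with events on $z_1$. Call a point *good* if it is regular with axis 1, and *bad* otherwise. Write $G$ and $B$ for these two sets, and put

$$
b=|B|,\qquad\kappa=\sum_{i\in G}\kappa_i .
$$

At least $0.8N$ points are both good and typical, so $b\le0.2N$. Our goal is to prove that $b=\kappa=0$.

**Lemma 8.** *The good points have the following properties.*

1. *Their inner bands are disjoint, and no core meets another point's outer band.*
2. *For any interval $H$, the $g_i$ whose outer bands miss $H$ put total mass at most $2K^{-1-\eta}$ on $H$. This remains true if their variances are reduced.*

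*Proof.* Suppose that $I_i^-$ and $I_l^-$ share a point $y$. Then $S_i\cap S_l$ contains the interval around $y$ of radius $\frac\eta2\sqrt{2T}\min(s_i,s_l)$. Its mass is at least $c_M\eta/N$, contradicting Lemma 7.

If $I_l^+$ met $I_i^0$, then $I_l^+\setminus I_l^-$ would contain a component of $I_i^-\setminus I_i^0$. This would give $c_M\le C_M\eta$, which fails for small $\eta$.

For part 2, fix $y$ and consider the good points with $|\xi_i(y)|\le\rho$. By (10),

$$
\left|\log\frac{\varphi(y)}{\varphi(m_i)}\right|\le C_M(1+\rho^2/T).
$$

So their widths $s_i$ all lie within a factor $e^{C_M(1+\rho^2/T)}$ of $1/(N\sqrt T\varphi(y))$. The intervals $[m_i-s_i,m_i+s_i]$ are disjoint and lie within $(\rho+1)\max_is_i$ of $y$. There are thus at most $(\rho+1)e^{C_M(1+\rho^2/T)}$ such points. Summing over unit shells in $|\xi_i(y)|$ gives

$$
\sum_{i\in G:\ |\xi_i(y)|\ge\rho_+}e^{-\xi_i(y)^2/2}\le C_M\sqrt T\,K^{-(1+\eta)^2}\le K^{-1-\eta}.
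$$

Apply this and the Gaussian tail bound at each finite endpoint of $H$. ∎

Since $\alpha\le\eta/4$, any mass of order $K^{-1-\eta}$ contributes only $o(1)$ to the reconstruction loss.

### C.3 The space occupied by bad points

Cut $\mathbb R$ into consecutive intervals of prior mass $\Lambda/N$, called *slots*, with at most one lighter slot at the end. A slot is *free* if it has full mass and meets no outer band of a good point. Let $h\le N/\Lambda$ be the number of free slots.

A bad point can have a small KL term only by occupying a large volume. The next lemma shows that this volume must come from free slots, or be paid for through $\kappa$.

**Lemma 9.** *We have $\sum_{j\in B}w_j\le2\Lambda(h+14b)+o(1)\kappa$. The number of regular bad points is at most $o(1)\kappa$.*

*Proof.* Let $U$ be the union of the good cores, so that $\varphi(U)\ge c_M$. Call a bad point *crossing* if $\nu_j(U)\ge\gamma v_j$. Take $\alpha$ small enough that $\omega\le\min(\gamma/2,1/8)$.

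*Crossing points.* On the core of a good point $i$, (11) gives $g_i/\varphi\ge NK^{-1/32}$. Any $z$ over this core that lies in a bad cell therefore has $r_i\le K^{-3/32}p'$. By Lemma 3 and $e^{4\kappa_i}-1\le C_M\kappa_i$,

$$
p\Big(I_i^0\cap\bigcup_{j\in B}A_j\Big)\le\frac{C_M\kappa_i}{NT^2}.
$$

A crossing point has $\nu_j(U\cap A_j)\ge\gamma v_j/2$. Summing gives

$$
\sum_{j\text{ crossing}}w_j\le\frac{C_M\kappa}{\gamma T^2}=o(1)\kappa. \tag{12}
$$

Now let $j$ be regular and bad, so that $a(j)\ne1$. By (11), $\nu_j=p$ wherever $z_{a(j)}\in I_j^0$ and $r_j\ge K^{-1/64}p'$. Independence and Lemma 3 give

$$
\nu_j(U)\ge\varphi(I_j^0)\big(\varphi(U)-o(1)\big)\ge c_Mv_j .
$$

For small $\gamma$, the point $j$ is crossing. Since $w_j\ge c_M$, (12) proves the second claim.

*Non-crossing points.* Fix a bad point $j$ that is not crossing. Let $\theta:\mathbb R\to[0,1]$ be the density, relative to $\varphi$, of the first marginal of $\nu_j$. It is a nondecreasing function of the log ratio between the first marginal of $q_j$ and $\varphi$. That log ratio is a polynomial of degree at most two. Hence each set $V_u=\{\theta>u\}$ has at most two boundary points.

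For good $i$, let $\widehat I_i$ be the union of the slots that meet $I_i^+$, and put $\widehat U=\bigcup_{i\in G}\widehat I_i$. Each $\widehat I_i$ is an interval of mass at most $C_M\varphi(I_i^0)$.

An interval $\widehat I_i$ that meets $V_u$ either lies in $V_u$ or contains one of its boundary points. Those of the first kind have total mass at most $C_M\varphi(V_u\cap U)$. The union of those of the second kind is covered by at most four of them, two for each boundary point.

We now split the integral $\nu_j(\widehat U)=\int_0^1\varphi(V_u\cap\widehat U)\,du$ at a level $u_0$. Levels below $u_0$ contribute at most

$$
C_M\nu_j(U)+C_Mu_0/N .
$$

Levels above $u_0$ contribute at most

$$
\nu_j(V_{u_0}\cap\widehat U)\le C_M\nu_j(U)/u_0+\nu_j(E),
$$

where $E$ is the union of the covering intervals at level $u_0$.

For each of these intervals, $\varphi(\widehat I_i\setminus I_i^-)\le(2\Lambda+C_M\eta)/N$. Also $p(A_j\cap I_i^-)=o(1/N)$ by Lemma 7. For small $\eta$, Lemma 5 therefore gives $\nu_j(E)\le\omega v_j+4(2\Lambda+1)/N$.

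Choose $u_0$ so that $C_Mu_0\le1$. Then choose $\gamma$ so that $C_M(1+1/u_0)\gamma\le\frac14$. We obtain

$$
\nu_j(\widehat U)\le(\tfrac14+\omega)v_j+(8\Lambda+5)/N .
$$

Outside $\widehat U$ and the lighter slot, every slot is free. Applying Lemma 5 once more,

$$
\nu_j(A_j\cap\text{free slots})\ge\tfrac12v_j-14\Lambda/N .
$$

The left sides sum to at most $h\Lambda/N$. Together with (12), this proves the first claim. ∎

### C.4 Removing the other coordinates

**Lemma 10.** *There is a one-dimensional encoder $\hat g=(\hat g_i)_{i\in G}$, with $\hat g_i=\mathcal N(m_i,\hat s_i^2)$ and $\hat s_i\le s_i$, such that $J(\hat g)\le J(q_G)-\kappa/2$.*

*Proof.* The centers $m_i$ cut $\mathbb R$ into bounded gaps and two rays. By Lemma 8, the points other than its endpoints put total mass at most $2K^{-1-\eta}$ on each such piece. For a gap $\Gamma=[m_i,m_l]$, put

$$
\beta_\Gamma=c_{il}\int_\Gamma\min(g_i,g_l).
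$$

Call the gap *tight* if $\beta_\Gamma>1/100$.

*Step 1: remove the tight gaps.* Set $\hat s_i=(1-\delta)s_i$ if $i$ is an endpoint of a tight gap, and $\hat s_i=s_i$ otherwise. Let $\hat q_i=\hat g_i\otimes r_i$, and define $\hat\beta_\Gamma$ using the $\hat g_i$.

We claim that every gap with a narrowed endpoint satisfies

$$
m_l-m_i\ge\rho_+(\hat s_i+\hat s_l).
$$

This is immediate if the two outer bands are disjoint. If they meet, (10) and (11) give $s_i\asymp s_l$, so $\hat s_i+\hat s_l\le(1-c_M\delta)(s_i+s_l)$. Since $m_l-m_i\ge\rho_-(s_i+s_l)$, the claim holds when $\eta$ is small in terms of $\delta$ and $M$. Such a gap has $\hat\beta_\Gamma=o(1)$. Hence all gaps have $\hat\beta_\Gamma\le1/100$.

Compare $R(\hat q)$ with $R(q_G)$ piece by piece.

- On a piece with no narrowed endpoint, the narrowed densities decrease pointwise. The integrand does not increase.
- On a piece with a narrowed endpoint, the new integral is $o(1)$. To see this, decode to the endpoint with the larger $\hat g$.
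- On a tight gap, the old integral was at least $\frac12\beta_\Gamma\int\min(r_i,r_l)\ge c_M$. Here Lemma 3 shows that $r_i,r_l\ge c_Mp'$ on a set of prior mass at least $\frac12$.

Each tight gap accounts for at most two narrowed points and three affected pieces. Narrowing a point raises its KL by at most $2\delta$. The net change per tight gap is thus at most $4\delta+o(1)-c_M$. For small $\delta$, we conclude that $J(\hat q)\le J(q_G)$.

*Step 2: replace each $r_i$ by the prior.* This lowers the KL terms by exactly $\kappa$. We bound the increase in $R$. At a fixed value of $z_1$, put

$$
Q=\sum_i\hat g_i,\qquad\chi_i=\hat g_i/Q,\qquad\bar x=\sum_i\chi_ix_i,\qquad\bar r=\sum_i\chi_ir_i .
$$

The optimal decoder for $\hat g$ is $\bar x$. The optimal decoder $f$ for $\hat q$ satisfies

$$
\bar r\,(f-\bar x)=\sum_i\chi_i(x_i-\bar x)(r_i-\bar r).
$$

Since $\sum_i\chi_i(\sqrt{r_i}+\sqrt{\bar r})^2\le4\bar r$, the Cauchy–Schwarz inequality gives

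$$
\bar r\,\|f-\bar x\|^2\le4\sum_i\chi_i\|x_i-\bar x\|^2(\sqrt{r_i}-\sqrt{\bar r})^2 .
$$

The inequality $\int(\sqrt r-\sqrt{p'})^2\le\mathrm{KL}(r\|p')$ and convexity of the KL give

$$
\int(\sqrt{r_i}-\sqrt{\bar r})^2\le2\kappa_i+2\sum_l\chi_l\kappa_l .
$$

We also have $\|x_i-\bar x\|^2+\sum_l\chi_l\|x_l-\bar x\|^2=\sum_l\chi_l\|x_i-x_l\|^2$. Combining these three facts,

$$
R(\hat g)-R(\hat q)=\int Q\,\bar r\,\frac{\|f-\bar x\|^2}{2\sigma^2}\le8\sum_{i\in G}\kappa_i\sum_{l\ne i}c_{il}\int\frac{\hat g_i\hat g_l}Q .
$$

Fix $i$. Outside the two pieces adjacent to $m_i$, the density $\hat g_i$ has mass at most $K^{-1-\eta}$. Inside each of them, the other endpoint, if there is one, contributes at most $\hat\beta_\Gamma$ to the inner sum. All remaining points contribute $o(1)$.

The inner sum is therefore at most $2/100+o(1)\le1/16$. So $R$ increases by at most $\kappa/2$. ∎

### C.5 Placing the bad points

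**Lemma 11.** *There is a constant $C_*$, depending only on $M_0$, such that*

$$
\min J\le J(\hat g)+b(\mu+C_*)-h(\log\Lambda-C_*).
$$

*Proof.* Since $b+h\le0.3N$, we can choose disjoint sets of $h$ *movers* and $b$ *hosts* among the typical good points. Each has $\mathrm{KL}(\hat g_i\|\varphi)\ge\mu-C_{M_0}$ and a core of mass at least $c_{M_0}/N$.

Give each mover its own free slot. Split each host's core into two intervals of equal prior mass. Give one to the host and the other to a bad point. Encode all these points inside their intervals using Lemma 2. A mover now has KL at most $\mu-\log\Lambda+C$. A host or bad point has KL at most $\mu+C_{M_0}$. Keep $\hat g_i$ for the remaining good points.

By Lemma 8, the new intervals are disjoint and miss the outer bands of the unchanged points. On each new interval, decode to its owner. Elsewhere, keep the optimal decoder for $\hat g$. By Lemmas 2 and 8, each new interval adds at most

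$$
K^{1+\alpha}(K^{-2}+2K^{-1-\eta})=o(1)
$$

to the reconstruction loss. Adding these changes, and leaving coordinates $2,\dots,k$ at the prior, proves the lemma. ∎

### C.6 Conclusion

The constant $C_*$ depends only on $M_0$, so we may fix $\Lambda=\max(10,e^{C_*+1})$. Next fix $M$ so large that every non-regular point satisfies

$$
F_j+\frac{w_j}{4\Lambda}\ge C_*+8. \tag{13}
$$

Such an $M$ exists. If $w_j\le M/2$, then $F_j>M/2$. If $w_j>M/2$, then (9) bounds the left side below by $w_j/(4\Lambda)-\log w_j-C$, which is large for large $M$.

A regular bad point violates (13) by at most a constant. By Lemma 9 there are at most $o(1)\kappa$ such points. Summing over $B$ and using the first part of Lemma 9 gives

$$
\sum_{j\in B}F_j\ge(C_*+1)b-\frac h2-o(1)\kappa .
$$

By (6) and Lemma 10, for large $\Delta$,

$$
\min J=J(q)\ge J(\hat g)+\frac\kappa4+b(\mu+C_*+1)-\frac h2 .
$$

Lemma 11 gives $\min J\le J(\hat g)+b(\mu+C_*)-h$. Subtracting,

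$$
b+\frac h2+\frac\kappa4\le0 .
$$

Thus every point is good and every $\kappa_i$ is zero. Coordinates $2,\dots,k$ are collapsed. Coordinate 1 is active, because $s_i\le C_M/\sqrt T<1$ by (10). ∎
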